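\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\ci{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\spec}{\operatorname{sp}}

\title{Duality in Graphical Models on the Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inverting the covariance matrix of a Gaussian vector dualizes its conditional independence structure, and so exchanges undirected and bidirected graphical models. For a stationary Gaussian Markov field on $\Z^d$, the corresponding operation inverts the spectral density. In this paper, we determine exactly in which dimensions it remains a duality. For real-valued fields of finite range, duality holds without exception if and only if $d\le 3$. For fields with two or more components, it holds without exception if and only if $d\le 2$. In all other dimensions we construct fields for which it fails, already for a statement about two single variables. The same thresholds govern the rule that conditioning amounts to deleting rows and columns of the precision matrix. We then show that the main consequence of duality survives one dimension longer: every real-valued stationary Gaussian field on $\Z^d$, $d\le4$, whose spectral density is the reciprocal of a trigonometric polynomial has the global Markov property. No assumption is made on the signs of the interactions, and the spectral density may be unbounded.
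\end{abstract}

\section{Introduction}

Two graphs are commonly attached to a system of random variables $\X=\{X_v\}_{v\in V}$. In the undirected graph, a missing edge records independence of two variables given all the others. In the bidirected graph, it records marginal independence. The two are exchanged by the duality of \citet{Matus1992}, which replaces the statement $A\ci B|C$ by $A\ci B|V\backslash ABC$. For a finite Gaussian vector this formal operation is realized by inverting the covariance matrix \citep{Lnenicka2007}. \citet{Malouche2013} made duality into a general method for carrying theorems from one kind of graph to the other. They showed, for instance, that the theorems of \citet{Pearl1986} and \citet{Kauermann1996} on the equivalence of pairwise and global Markov properties are two readings of one result.

The basic Gaussian graphical models of spatial statistics have infinitely many variables. They are the stationary conditional autoregressions on $\Z^d$ \citep{Rozanov1967,Besag1974}, whose spectral density is the inverse of a trigonometric polynomial $P$. The field with spectral density $P$ is finitely dependent, and is the natural candidate for the dual. Duality would be particularly useful here, because the two sides are no longer equally difficult. The bidirected global Markov property of the second field is immediate, whereas the undirected global Markov property of the first involves conditioning on infinite sets and is not implied by the finite theory.

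The global Markov property on infinite graphs has a long history. It is known under strong uniqueness conditions and for extreme phases of attractive systems \citep{Follmer1980,Goldstein1980,Albeverio1981}. It can fail for extremal Gibbs measures \citep{Kessler1985,Israel1986}; see \citet{vanEnter2020} for a survey. \citet{Montague2015} developed the theory of graphical models with infinitely many variables, and obtained the global Markov property for Gaussian processes whose covariance matrices have eigenvalues bounded above and below and entries that decay sufficiently fast. For a stationary field, the eigenvalue condition requires $P$ to be invertible everywhere. Our concern is with critical fields, for which $P$ has zeros, and with interactions of arbitrary sign.

The contributions of the paper are the following. First, we prove that duality holds for every real-valued field of finite range in dimension $d\le3$. Second, we show that it fails for real-valued fields when $d\geq4$, and for fields with two or more components when $d\ge3$. Together these results decide the question for every dimension and every number of components (Theorem \ref{thm:main}). Third, we prove that every real-valued field of finite range is globally Markov when $d\le4$ (Theorem \ref{thm:markov}). This range includes models in three space dimensions and time. Duality is not available for $d=4$, and the proof rests instead on a way of localizing the energy of a function which respects the zero pattern of the precision matrix.

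Section \ref{sec:prelims} sets up notation. Section \ref{sec:duality} states the classification and reduces it to an approximation problem. The positive and negative parts are proved in Sections \ref{sec:low} and \ref{sec:high}. Section \ref{sec:markov} treats the global Markov property. The proofs of three technical lemmas are placed in the appendix.

\section{Preliminaries}
\label{sec:prelims}

This section introduces the relations, fields and function spaces used below. We write $f\lesssim g$ when $f$ is at most a constant times $g$. Such constants never depend on the scale parameters $r,R,M$ or the scale index $k$.

\subsection{Relations and Markov Properties}

Let $V$ be countable, and write $AB$ for $A\cup B$. For a family of random variables $\X=\{X_v\}_{v\in V}$, the relation $[\X]$ is the set of triples $(A,B|C)$ of disjoint subsets of $V$, with $A,B$ nonempty, such that $\sigma(\X_A)$ and $\sigma(\X_B)$ are conditionally independent given $\sigma(\X_C)$. The three sets may be infinite. The \emph{dual} of a relation $\mathcal{L}$ is
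\[
\mathcal{L}^\rceil=\{(A,B|V\backslash ABC) \ : \ (A,B|C)\in\mathcal{L}\}.
\]
For a graph $\G$ on $V$, let $[\G]$ be the set of triples $(A,B|S)$ such that $S$ separates $A$ from $B$. The family $\X$ is \emph{undirected global Markov} with respect to $\G$ if $[\G]\subseteq[\X]$, and \emph{bidirected global Markov} if $[\G]^\rceil\subseteq[\X]$. Separated sets can always be enlarged until $ABS=V$. By decomposition and weak union, it therefore suffices to check either property on partitions of $V$.

\subsection{Lattice Fields}

From now on $V=\Z^d\times\{1,\dots,N\}$, and functions on $V$ are regarded as $\R^N$-valued functions on $\Z^d$. The indicator of $v\in V$ is $\delta_v$. We use the transform $\hat u(\theta)=\sum_x u(x)e^{-ix\cdot\theta}$ and normalized Lebesgue measure on $\T^d=\R^d/2\pi\Z^d$.

A \emph{symbol} of type $(d,N)$ is a trigonometric polynomial $P=\hat p$, whose coefficients $p(x)$ are real $N\times N$ matrices, such that $P(\theta)$ is Hermitian positive definite for almost every $\theta$ and
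\[
\int_{\T^d}\|P(\theta)^{-1}\|\,d\theta<\infty .
\]
The \emph{field of $P$} is the centered stationary Gaussian field $\X$ with spectral density $P^{-1}$. The integrability condition says only that $\X$ has finite variance. The \emph{conjugate field} is $\Y=p*\X$. It has spectral density $P$, and $\mathbb{E}\,X_aY_b=\delta_a(b)$ for $a,b\in V$.

Let $\G_P$ join the distinct vertices $(x,i)$ and $(y,j)$ when $p(x-y)_{ij}\ne0$. This is the undirected graph of $\X$ and the bidirected graph of $\Y$. Uncorrelated jointly Gaussian families are independent, so $\Y$ is always bidirected global Markov with respect to $\G_P$.

\subsection{The Energy Space}

Let $H$ be the space of real functions $u$ on $V$ which are the Fourier coefficients of an integrable function $\hat u$ with
\[
\|u\|^2:=\int_{\T^d}\hat u^*P\hat u\,d\theta<\infty .
\]
The corresponding inner product is denoted by $\E$. Since $|\hat u|\le\|P^{-1}\|^{1/2}|P^{1/2}\hat u|$, we have $\|\hat u\|_{L^1}\lesssim\|u\|$. Thus $H$ is a Hilbert space, its elements tend to zero at infinity, and norm convergence implies pointwise convergence. Moreover $\E(u,\delta_v)=(p*u)(v)$. As $p*u=0$ forces $\hat u=0$, the finitely supported functions are dense in $H$.

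The function with transform $P^{-1}\hat\delta_v$ represents evaluation at $v$, so $H$ is the reproducing kernel space of $\X$. In other words, $\xi\mapsto(\mathbb{E}\,\xi X_v)_{v\in V}$ is an isometry from the closed linear span of $\X$ onto $H$. It sends $Y_v$ to $\delta_v$. For $A\subseteq V$, put
\[
H(A)=\{u\in H \ : \ u=0\text{ outside }A\},\qquad H_0(A)=\overline{\operatorname{span}}\,\{\delta_v \ : \ v\in A\}\subseteq H(A),
\]
and let $\Pi_A$ and $\Pi^0_A$ be the orthogonal projections onto these subspaces. Under the isometry,
\begin{equation}
\label{eq:spans}
\overline{\operatorname{span}}\,\X_{V\backslash A}\ \text{ becomes }\ H(A)^\perp,\qquad \overline{\operatorname{span}}\,\Y_A\ \text{ becomes }\ H_0(A).
\end{equation}
The study of Markov properties through reproducing kernel spaces and conjugate fields is classical; see \citet{Kallianpur1974}, \citet{Kunsch1979} and \citet{Rozanov1982}.

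\subsection{Zeros of Symbols}

Integrability of $1/P$ restricts the zeros of $P$ in low dimensions. The next two lemmas are proved in the appendix. In both, $P$ is a nonnegative scalar trigonometric polynomial with $1/P\in L^1(\T^d)$, and $Z$ is its zero set.

\begin{lemma}
\label{lem:zeros3}
Let $d=3$. Then $Z$ is finite. At each zero the Hessian of $P$ has rank at least two, and there are smooth local coordinates $(y,z)\in\R^2\times\R$ centered there and an integer $m\ge1$ such that $P\gtrsim|y|^2+z^{2m}$.
\end{lemma}

\begin{lemma}
\label{lem:zeros4}
Let $d=4$. Then:
\begin{enumerate}
\item $Z$ can be covered by $O(1/r)$ balls of radius $r$, for $0<r<1$.
\item The set $\Omega$ of zeros at which the Hessian has rank at most one is finite.
\item $1/P\in L^s$ for some $s>1$.
\end{enumerate}
\end{lemma}

\section{Duality}
\label{sec:duality}

We first recall the finite result on which the Gaussian arguments of \citet{Malouche2013} are based.

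\begin{thm}[\citealp{Lnenicka2007}, Lemma 1]
If the finite vectors $\X$ and $\Y$ have laws $\mathcal{N}(0,\Sigma)$ and $\mathcal{N}(0,\Sigma^{-1})$, then $[\Y]=[\X]^\rceil$.
\end{thm}

Our main theorem gives the exact extent of this statement on the lattice.

\begin{thm}
\label{thm:main}
For integers $d,N\ge1$, the following are equivalent.
\begin{enumerate}
\item $[\Y]=[\X]^\rceil$ for every symbol of type $(d,N)$.
\item $H(A)=H_0(A)$ for every symbol of type $(d,N)$ and every $A\subseteq V$.
\item Either $d\le2$, or $d=3$ and $N=1$.
\end{enumerate}
When these conditions fail, each of the inclusions $[\Y]\subseteq[\X]^\rceil$ and $[\X]^\rceil\subseteq[\Y]$ fails for some symbol, at a triple whose first two sets are singletons.
\end{thm}

We say that $P$ \emph{admits synthesis} if $H(A)=H_0(A)$ for all $A$. In the language of biorthogonal systems this is hereditary completeness \citep{Markus1970,Baranov2013}, here for the trigonometric system in $L^2(\T^d,P)$.

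\begin{rem}
Synthesis has a direct statistical meaning. By \eqref{eq:spans}, the conditional covariance of $\X_A$ given $\X_{V\backslash A}$ is the reproducing kernel of $H(A)$. For a finite set $F$, it is the inverse of the $F\times F$ submatrix of the precision matrix $(p(x-y))$. As $F$ increases to $A$, these inverses converge to the reproducing kernel of $H_0(A)$. Thus synthesis says that conditional laws can be computed by deleting the rows and columns of the observed variables.
\end{rem}

The following lemma expresses both relations through projections. It shows at once that synthesis implies duality.

\begin{lemma}
\label{lem:criterion}
Let $A,B,C,D$ partition $V$, with $A,B$ nonempty. Then
\begin{align*}
(A,B|C)\in[\X]&\iff\Pi_{AD}+\Pi_{BD}=\Pi_{ABD}+\Pi_D,\\
(A,B|D)\in[\Y]&\iff\Pi^0_{AD}+\Pi^0_{BD}=\Pi^0_{ABD}+\Pi^0_D.
\end{align*}
If $A=\{a\}$ and $B=\{b\}$, the two conditions reduce to $\E(\delta_a,\delta_b)=\E(\Pi_D\delta_a,\Pi_D\delta_b)$ and $\E(\delta_a,\delta_b)=\E(\Pi^0_D\delta_a,\Pi^0_D\delta_b)$, respectively.
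\end{lemma}

\begin{proof}
For a centered Gaussian family, let $\pi_U$ be the projection onto the closed span of the variables indexed by $U$. Then $A\ci B|C$ holds if and only if $\pi_{AC}-\pi_C$ and $\pi_{BC}-\pi_C$ have orthogonal ranges. These ranges together generate the range of $\pi_{ABC}-\pi_C$, and a sum of two projections is a projection only when their ranges are orthogonal. The condition is therefore $\pi_{AC}+\pi_{BC}=\pi_{ABC}+\pi_C$. By \eqref{eq:spans}, we have $\pi_U=I-\Pi_{V\backslash U}$ for $\X$ and $\pi_U=\Pi^0_U$ for $\Y$.

Adding a vertex $a$ to a set $U$ enlarges both $H(U)$ and $H_0(U)$ by the line $\R\delta_a$. For singletons, the conditions thus say that $\delta_a$ and $\delta_b$ are orthogonal modulo $H(D)$, respectively $H_0(D)$.
\end{proof}

A failure of synthesis concerns the values of conditional covariances, while duality concerns only their zeros. The next lemma passes from the one to the other.

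\begin{lemma}
\label{lem:probe}
Suppose that $d\ge2$ and some symbol $P$ of type $(d,N)$ does not admit synthesis. Then there are a partition $\{a\},\{b\},C,D$ of $V$ and two symbols of type $(d,N)$ with the following properties. For the first, $(a,b|C)\in[\X]$ and $(a,b|D)\notin[\Y]$. For the second, $(a,b|C)\notin[\X]$ and $(a,b|D)\in[\Y]$.
\end{lemma}

\begin{proof}
Choose $A$ with $\Pi_A\ne\Pi_A^0$, and then $o\in V$ with $\Pi_A\delta_o\ne\Pi_A^0\delta_o$. Since $H_0(A)\subseteq H(A)$, we have $\|\Pi_A\delta_o\|>\|\Pi^0_A\delta_o\|$. After a translation, $o=(0,i)$. For $0\le t\le1/64$, define
\[
P'(\theta)=P(3\theta)\left(1+\tfrac14\cos\theta_1+\tfrac14\cos\theta_2+2t\cos(\theta_1-\theta_2)\right).
\]
The second factor is strictly positive, so $P'$ is a symbol. Its spaces are marked with primes.

The frequencies $0,\pm e_1,\pm e_2,\pm(e_1-e_2)$ of the second factor are distinct modulo $3$. Hence the dilation $\iota$, given by $\widehat{\iota u}(\theta)=\hat u(3\theta)$, is an isometry of $H$ onto the elements of $H'$ supported on $3\Z^d$. For the same reason, the vertices $a=(e_1,i)$ and $b=(e_2,i)$ satisfy
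\[
\E'(\iota u,\delta_a)=\E'(\iota u,\delta_b)=\tfrac18\E(u,\delta_o),\qquad \E'(\delta_a,\delta_b)=t\|\delta_o\|^2 .
\]
Let $D=\{(3x,j):(x,j)\in A\}$ and $C=V\backslash abD$. Then $H'(D)=\iota H(A)$, and both $\delta_a$ and $\delta_b$ project onto $\frac18\iota\Pi_A\delta_o$ in this space. The same holds with $H_0$ and $\Pi^0_A$. By Lemma \ref{lem:criterion}, for the symbol $P'$,
\begin{align*}
(a,b|C)\in[\X]&\iff 64\,t\|\delta_o\|^2=\|\Pi_A\delta_o\|^2,\\
(a,b|D)\in[\Y]&\iff 64\,t\|\delta_o\|^2=\|\Pi^0_A\delta_o\|^2 .
\end{align*}
These equations have different solutions $t\in[0,1/64]$, which give the two symbols.
\end{proof}

\section{Duality in Low Dimensions}
\label{sec:low}

The usual way to prove synthesis is to multiply by cutoff functions and control the error with Hardy's inequality. In dimension three this bound loses a logarithm at the zeros with $m\ge2$ in Lemma \ref{lem:zeros3}. The proof below uses the fact that the losses at different scales are controlled by disjoint regions of the torus, so that they are small along a subsequence.

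\begin{thm}
\label{thm:low}
If $d\le2$, or if $d=3$ and $N=1$, then every symbol of type $(d,N)$ admits synthesis.
\end{thm}

\begin{proof}
First let $d\le2$. If $P(\theta_0)e=0$ for a unit vector $e$, then $e^*P(\theta)e\lesssim|\theta-\theta_0|^2$, and $\|P^{-1}\|$ is not integrable. So $P$ is uniformly positive definite, $H=\ell^2(V)$ with an equivalent norm, and the claim is clear.

Now let $d=3$ and $N=1$. Suppose $u\in H(A)$ is orthogonal to $H_0(A)$, so that $p*u=0$ on $A$. We must show that $F=\sqrt P\,\hat u\in L^2$ vanishes. Let $\A_r$ be the operator of averaging over balls of radius $r$ in the torus. The functions $\A_r\hat u$ and $P\hat u$ lie in $L^2$, and their Fourier coefficients have disjoint supports. Hence
\[
\int \sqrt P\,(\A_r\hat u)\,\overline{F}\,d\theta=0 .
\]
Since $P$ is smooth and nonnegative, $|\nabla P|^2\lesssim P$, and so $\sqrt P$ is Lipschitz. It follows that $|\sqrt P\,\A_r\hat u-\A_rF|\lesssim r\A_r|\hat u|$. The symmetry of $\A_r$ and the Cauchy--Schwarz inequality give
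\[
\left|\int(\A_rF)\,\overline F\,d\theta\right|\lesssim r\int|\hat u|\,\A_r|F|\,d\theta\le\|F\|_{L^2}\,J_r^{1/2},\qquad J_r:=r^2\int\frac{(\A_r|F|)^2}{P}\,d\theta .
\]
The left side tends to $\|F\|_{L^2}^2$ as $r\to0$. It remains to show that $\liminf_{r\to0}J_r=0$.

Let $\Phi=\sup_{r<1}\A_r|F|$, which belongs to $L^2$ by the Hardy--Littlewood maximal theorem. Around each zero of $P$, fix a small cylinder in the coordinates $(y,z)$ of Lemma \ref{lem:zeros3}. The complement of these cylinders contributes $O(r^2)$ to $J_r$. On the part of a cylinder where $|y|\ge r$, the integrand is at most a constant times $\Phi^2r^2/|y|^2$. This part contributes $o(1)$, by dominated convergence.

Cover the rest of the cylinder by sets $U=\{|y|<r,\ z\in I\}$, where the $I$ are disjoint intervals of length $r$. Put $U'=\{r\le|y|<2r,\ z\in I\}$. Integration in $y$ gives
\[
\int_U\frac{d\theta}{P}\lesssim\int_I\log(1+z^{-2m})\,dz\lesssim r\log(1/r).
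\]
Any $\theta\in U$ and $\theta'\in U'$ are at distance $O(r)$, so $\A_r|F|(\theta)\lesssim\Phi(\theta')$. As $U'$ has volume of order $r^3$, the contribution of $U$ to $J_r$ is at most a constant times $\log(1/r)\int_{U'}\Phi^2$.

Take $r=2^{-n}$, and let $\tau_n$ be the sum of the integrals $\int_{U'}\Phi^2$ over all intervals and all zeros. We have shown that $J_{2^{-n}}\lesssim n\tau_n+o(1)$. The shells $2^{-n}\le|y|<2^{1-n}$ are disjoint, so $\sum_n\tau_n<\infty$. Since $\sum_n1/n=\infty$, it follows that $\liminf n\tau_n=0$.
\end{proof}

In this range, results can be transported exactly as in \citet{Malouche2013}. We give one example. The first assertion below contains the intersection rule for arbitrary sets, as well as the general intersection property (P5*) of \citet{Montague2015}.

\begin{cor}
\label{cor:transport}
Let $d\le2$, or let $d=3$ and $N=1$. Let $A,B,C$ be disjoint, and let $\{A_j\}$ be any partition of $A$. If $(A_j,B|AC\backslash A_j)\in[\X]$ for all $j$, then $(A,B|C)\in[\X]$. Moreover, $\X$ is undirected global Markov with respect to $\G_P$.
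\end{cor}

\begin{proof}
By Theorem \ref{thm:low} and Lemma \ref{lem:criterion}, $[\Y]=[\X]^\rceil$. With $D=V\backslash ABC$, the hypotheses become $(A_j,B|D)\in[\Y]$. All conditional covariances between $\Y_A$ and $\Y_B$ given $\Y_D$ then vanish, so $(A,B|D)\in[\Y]$, which is the dual of the conclusion. The second assertion is the dual of $[\G_P]^\rceil\subseteq[\Y]$.
\end{proof}

\section{Duality in Higher Dimensions}
\label{sec:high}

We now show that Theorem \ref{thm:low} cannot be extended in either $d$ or $N$.

\begin{thm}
\label{thm:high}
There are symbols of types $(4,1)$ and $(3,2)$ which do not admit synthesis.
\end{thm}

The symbols have one pair of zeros for each coordinate direction. The part of the field which oscillates at the $j$th pair of frequencies varies exceptionally slowly in the $j$th direction. We observe the field inside a chain of boxes, each displaced from the previous one along a single direction, with the directions taken in rotation. Each box ties one oscillating part to the next, and the observations telescope. Telescoping chains of this kind occur in the abstract example of \citet{Larson1990}; the work here is to produce one inside a stationary field of finite range.

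The two cases are treated together. Let
\[
(d,N,\lambda)=(4,1,3)\qquad\text{or}\qquad(d,N,\lambda)=(3,2,9).
\]
Subscripts which label coordinate directions are read modulo $d$.

\subsection{The Symbols}

We identify a trigonometric polynomial with the convolution operator that it defines. Put
\[
t_j=1-e^{-i\theta_j},\qquad s_j=2\cos\theta_j-\sqrt3,\qquad \ell_j=s_j^2+\sum_{i\ne j}|t_i|^2 .
\]
The polynomial $\ell_j$ vanishes only at $\pm\omega_j$, where $\omega_j=\frac\pi6e_j$, and is comparable to the squared distance from these points. Let
\[
M_j=0\quad(d=4),\qquad M_j=\begin{pmatrix}t_{j+1}&-t_{j+2}\\0&t_{j+1}\end{pmatrix}\quad(d=3),
\]
and define
\[
Q_j=(s_j^2+\ell_j^2)I+M_j^*M_j,\qquad P=\sum_{j=1}^dQ_j\prod_{i\ne j}\ell_i^2 .
\]
Then $P$ is positive definite outside $Z=\{\pm\omega_1,\dots,\pm\omega_d\}$. Every summand other than the $j$th contains the factor $\ell_j^2$. Hence
\begin{equation}
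\label{eq:compare}
P\lesssim Q_j\ \text{ on }\T^d,\qquad P\gtrsim Q_j\ge s_j^2I\ \text{ near }\pm\omega_j .
\end{equation}

To check integrability near $\pm\omega_j$, let $\tau$ be the displacement in direction $j$, and let $\rho$ be the length of the displacement in the other directions. If $d=4$, then $Q_j\gtrsim\tau^2+\rho^4$. Integrating the reciprocal in $\tau$ leaves a multiple of $\rho^{-2}$, which is locally integrable on $\R^3$. If $d=3$, write $\theta_{j+1}=\rho\cos\varphi$. The smaller singular value of $M_j$ is $|\det M_j|/\|M_j\|\gtrsim\rho\cos^2\varphi$, so
\[
Q_j\gtrsim(\tau^2+\rho^4+\rho^2\cos^4\varphi)I .
\]
Integration in $\tau$ now leaves a multiple of
\[
\iint(\rho^2+\cos^4\varphi)^{-1/2}\,d\rho\,d\varphi\le\iint\rho^{-3/4}|\cos\varphi|^{-1/2}\,d\rho\,d\varphi<\infty .
\]
Thus $P$ is a symbol in both cases.

\subsection{The Observed Set}

For $j\ge0$ let $I_j=[12\lambda^j,24\lambda^j)\cap\Z$, and for $k\ge0$ let
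\[
\Gamma_k=\{x\in\Z^d \ : \ x_j\in I_j\text{ for }k\le j<k+d\}.
\]
The boxes $\Gamma_k$ and $\Gamma_{k+1}$ differ only in direction $k$, where $I_k$ is replaced by $I_{k+d}$. Let $S_k$ consist of those $x\in\Gamma_k$ for which, modulo $12$, we have $x_k\equiv0$, $x_{k-1}\equiv\pm4$, and every other coordinate is $\pm3$. With $\phi_j(x)=\cos(\pi x_j/6)$, this gives
\begin{equation}
\label{eq:pattern}
\phi_k=1,\qquad\phi_{k-1}=-\tfrac12,\qquad\phi_j=0\ \text{ for }j\not\equiv k,k-1\qquad\text{on }S_k .
\end{equation}
Let $A=V\backslash\bigcup_{k\ge1}(S_k\times\{1\})$. Write $\mu_k$ and $\nu_k$ for the uniform probability mass functions on $\Gamma_k$ and $S_k$. For finitely supported $w$, define
\[
\Lambda(w)=\sum_{k\ge1}2^k\sum_x\nu_k(x)\,w(x,1).
\]

\begin{lemma}
\label{lem:functional}
The functional $\Lambda$ extends continuously to $H$, and the extension vanishes on $H_0(A)$.
\end{lemma}

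\begin{proof}
For finitely supported $g:\Z^d\to\mathbb{C}$, let $\|g\|_*^2=\int|\hat g|^2\|P^{-1}\|\,d\theta$. Parseval's identity gives $|\sum_xg(x)w(x,1)|\le\|g\|_*\|w\|$.

The sides of $\Gamma_k$ are multiples of $12$. Hence $\nu_k$ is $\mu_k$ times a nonnegative $12$-periodic function of mean one. The Fourier coefficients of that function at the frequencies in $Z$ are read from \eqref{eq:pattern}, and we obtain
\[
\nu_k=\mu_k\,(2\phi_k-\phi_{k-1}+\psi_k).
\]
Here $\psi_k$ is a combination of at most $12^d$ characters $e^{i\omega\cdot x}$ with $\omega\in\frac\pi6\Z^d$ and $\omega\notin Z$, and its coefficients have modulus at most one. Rearranging a locally finite sum,
\begin{equation}
\label{eq:telescope}
\sum_{k\ge1}2^k\nu_k=-2\phi_0\mu_1+\sum_{k\ge1}2^{k+1}\phi_k(\mu_k-\mu_{k+1})+\sum_{k\ge1}2^k\psi_k\mu_k .
\end{equation}

Let $R=\lambda^k$ and $\omega\in\frac\pi6\Z^d$, and fix small neighborhoods of the points of $Z$. Near a point of $Z$ other than $\omega$, some coordinate of $\theta-\omega$ stays away from $2\pi\Z$. Summing a geometric series in that coordinate gives $|\hat\mu_k(\theta-\omega)|\lesssim R^{-1}$ there. Outside the neighborhoods, $P^{-1}$ is bounded and we can use $\|\mu_k\|_{\ell^2}^2\lesssim R^{-d}$. Together these regions contribute $O(R^{-2})$ to $\|e^{i\omega\cdot x}\mu_k\|_*^2$, and likewise for $\mu_{k+1}$. In particular, $\|\psi_k\mu_k\|_*^2\lesssim R^{-2}$.

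For the middle terms of \eqref{eq:telescope}, it remains to estimate the transform of $e^{i\omega\cdot x}(\mu_k-\mu_{k+1})$ near $\omega=\pm\omega_k$. The function $\mu_k-\mu_{k+1}$ sums to zero along every line in direction $k$. Thus $\mu_k-\mu_{k+1}=t_kg_k$, where $g_k=O(R^{1-d})$ is supported on $O(R^d)$ points. By \eqref{eq:compare}, $|t_k(\theta-\omega)|^2\|P(\theta)^{-1}\|$ is bounded near $\omega$. The remaining contribution is therefore at most a constant times $\|g_k\|^2_{\ell^2}\lesssim R^{2-d}$.

In both cases $R^{-2}\le R^{2-d}=9^{-k}$. So the $k$th terms on the right of \eqref{eq:telescope} have norm $\|\cdot\|_*$ of order at most $(2/3)^k$, and $\Lambda$ is bounded. It vanishes on each $\delta_v$ with $v\in A$.
\end{proof}

\begin{lemma}
\label{lem:function}
There is $u\in H(A)$ with $\Lambda(u)=-1$.
\end{lemma}

\begin{proof}
Choose a smooth function $\alpha$ which equals one on $[11\lambda^{d-1},24\lambda^{d-1}]$ and vanishes outside $[10\lambda^{d-1},25\lambda^{d-1}]$. Choose a smooth compactly supported $\beta$ which equals one on $[0,24\lambda^d]$. Let $k\ge0$ and $R=\lambda^k$. If $d=4$, put
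\[
b_k(x)=\beta(x_k/R^2)\,\beta(x_{k+1}/R)\,\beta(x_{k+2}/R)\,\alpha(x_{k+3}/R).
\]
If $d=3$, put
\[
c_k(x)=x_{k+2}\,\beta(x_k/R^2)\,\beta(x_{k+1}/R^{3/2})\,\alpha(x_{k+2}/R),\qquad b_k=(t_{k+2}c_k,\ t_{k+1}c_k).
\]
In both cases, the first component of $b_k$ equals one on $\Gamma_k\cup\Gamma_{k+1}$. Let $u_k=2^{-k}\phi_kb_k$.

The first differences of $b_k$ in direction $k$ and its second differences in the other directions are $O(R^{-2})$. When $d=3$, also $M_kb_k=(0,t_{k+1}^2c_k)=O(R^{-2})$. The function $\phi_k$ depends only on $x_k$ and satisfies $s_k\phi_k=0$. It follows that $s_ku_k$, $\ell_ku_k$ and $M_ku_k$ are all $O(2^{-k}R^{-2})$. They are supported on $O(R^5)$ points if $d=4$, and on $O(R^{9/2})$ points if $d=3$. In both cases, \eqref{eq:compare} gives
\[
\|u_k\|^2\lesssim\|s_ku_k\|_{\ell^2}^2+\|\ell_ku_k\|_{\ell^2}^2+\|M_ku_k\|_{\ell^2}^2\lesssim(3/4)^k .
\]
Hence $u=\sum_{k\ge0}u_k$ converges in $H$.

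On the support of $u_k$, the coordinate $x_{k+d-1}$ lies between $10\lambda^{k+d-1}$ and $26\lambda^{k+d-1}$. Since $\lambda^d\ge81$, this support meets $\Gamma_l$ only if $k\le l\le k+d-1$. By \eqref{eq:pattern}, the first component of $u_k$ equals $2^{-k}$ on $S_k$, equals $-2^{-k-1}$ on $S_{k+1}$, and vanishes on every other $S_l$. The first component of $u$ therefore vanishes on $S_l$ for all $l\ge1$, that is, $u\in H(A)$. The same values give $\Lambda(u_0)=-1$ and $\Lambda(u_k)=0$ for $k\ge1$. By continuity, $\Lambda(u)=-1$.
\end{proof}

Lemmas \ref{lem:functional} and \ref{lem:function} show that $H(A)\ne H_0(A)$, which proves Theorem \ref{thm:high}. We can now complete the classification.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Theorem \ref{thm:low} gives $(3)\Rightarrow(2)$, and Lemma \ref{lem:criterion} gives $(2)\Rightarrow(1)$. If $(3)$ fails, then $d\ge4$, or $d=3$ and $N\ge2$. Take the appropriate symbol from Theorem \ref{thm:high}, make it constant in any additional variables, and form its direct sum with an identity matrix. This gives a symbol of type $(d,N)$. The functions in its energy space which are supported on the original vertices form an isometric copy of the original energy space, so synthesis still fails. Lemma \ref{lem:probe} now gives the failure of $(1)$ and the last assertion.
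\end{proof}

\section{Duality and the Global Markov Property}
\label{sec:markov}

In this section $N=1$, and $Z$ is the zero set of $P$. Corollary \ref{cor:transport} derived the global Markov property from duality. We show that the property persists in dimension four, and in particular holds for the real-valued fields on $\Z^4$ for which duality has just been seen to fail.

\begin{thm}
\label{thm:markov}
Let $P$ be a symbol of type $(d,1)$. If $d\le4$, then $\X$ is undirected global Markov with respect to $\G_P$. The same holds for $d\ge5$, provided $Z$ is finite and $1/P\in L^s$ for some $s>d/4$.
\end{thm}

Call disjoint sets $A,B\subseteq\Z^d$ \emph{nonadjacent} if $p(x-y)=0$ for all $x\in A$ and $y\in B$. By Lemma \ref{lem:criterion} with $D=\emptyset$, we must show that $H(AB)$ is then the orthogonal sum of $H(A)$ and $H(B)$.

We may assume $d\ge4$. By Lemma \ref{lem:zeros4} or by hypothesis, $1/P\in L^s$ for some finite $s>d/4$. Define $q\in(2,\infty)$ by $1/q=1/2-1/(2s)$. H\"older's inequality gives $\|\hat u\|_{L^{q/(q-1)}}\lesssim\|u\|$, and the Hausdorff--Young inequality gives $\|u\|_{\ell^q}\lesssim\|u\|$. For $R\ge1$, put
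\[
\eta_R(x)=\frac{R^2}{R^2+|x|^2},\qquad\varepsilon_R(g)=\left\|\frac{g}{R^2+|x|^2}\right\|_{\ell^2}.
\]
Since $4s>d$, another application of H\"older's inequality, followed by dominated convergence, yields
\begin{equation}
\label{eq:rellich}
\varepsilon_R(u)\le\varepsilon_1(u)\lesssim\|u\|_{\ell^q}\lesssim\|u\|,\qquad\lim_{R\to\infty}\varepsilon_R(u)=0\qquad(u\in H).
\end{equation}

\subsection{Localized Energy}

By Theorem \ref{thm:high}, cutoffs of $u$ need not converge to $u$ in $H$. We therefore cut off the quadratic form as well. For real $g\in\ell^2$, define
\[
\E_R(g)=\sum_{x,y}p(x-y)\Big[\eta_R(y)+\tfrac12(x-y)\cdot\nabla\eta_R(y)\Big]g(x)g(y).
\]
This form is additive over nonadjacent sets. Its gradient term is chosen to make it almost nonnegative. To prove this we use the following theorem, which is stated explicitly in \citet{Guan1997}; see also \citet{Bony2005}.

\begin{thm}[\citealp{Fefferman1978}]
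A nonnegative, compactly supported $C^4$ function on $\R^d$ is a finite sum of squares of real $C^{1,1}$ functions.
\end{thm}

By a partition of unity, $P=\sum_{j=1}^J\sigma_j^2$ with real $\sigma_j\in C^{1,1}(\T^d)$. Let $K:\ell^2\to\ell^2(\Z^d;\mathbb{C}^J)$ be the Fourier multiplier $(\sigma_1,\dots,\sigma_J)$, and let $\kappa(n)$ be its convolution kernel. Then $K^*K=P$. The kernels $n_i\kappa(n)$ and $n_in_l\kappa(n)$ also define bounded operators on $\ell^2$, because the first and second derivatives of the $\sigma_j$ are bounded. Put $L_R(g)=\|\eta_R^{1/2}Kg\|_{\ell^2}$.

\begin{lemma}
\label{lem:local}
There is a constant $c$ such that, for all $R,M\ge1$:
\begin{enumerate}
\item $|\E_R(g)-L_R(g)^2|\le c\,L_R(g)\,\varepsilon_R(g)$ for real $g\in\ell^2$. In particular, $\E_R(g)\ge-c^2\varepsilon_R(g)^2$.
\item $L_R(\eta_Mu)\le\|u\|+cR\,\varepsilon_M(u)$ for $u\in H$.
\end{enumerate}
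\end{lemma}

\begin{proof}
Both sides of each inequality are continuous in $g\in\ell^2$, respectively in $u\in H$ by \eqref{eq:rellich}. So we may assume that $g$ and $u$ are finitely supported. Write $n=x-y$.

$(1)$: Let $K_i$ have kernel $n_i\kappa(n)$. Since $\partial_iP=2\sum_j\sigma_j\partial_i\sigma_j$ and the $\sigma_j$ are real, the operator with kernel $n_ip(n)$ is $2K^*K_i$. Therefore
\[
\E_R(g)=\Big\langle K(\eta_Rg)+\sum_iK_i(g\,\partial_i\eta_R),\ Kg\Big\rangle=L_R(g)^2-\langle Tg,Kg\rangle,
\]
where $T$ has kernel $\kappa(n)\Delta(x,y)$ and $\Delta(x,y)=\eta_R(x)-\eta_R(y)-n\cdot\nabla\eta_R(y)$. Put $m_x=R^2+|x|^2$. From $m_x-m_y=n\cdot(x+y)=2n\cdot y+|n|^2$, we obtain
\[
\Delta(x,y)=R^2\,\frac{2(n\cdot y)\big(n\cdot(x+y)\big)-|n|^2m_y}{m_xm_y^2},
\]
and hence
\[
\eta_R(x)^{-1/2}\,\Delta(x,y)\,m_y=2\,\frac{n\cdot x}{m_x^{1/2}}\,\frac{R\,(n\cdot y)}{m_y}+\frac{R}{m_x^{1/2}}\left(\frac{2(n\cdot y)^2}{m_y}-|n|^2\right).
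\]
The right side is a sum of a fixed number of terms $f_1(x)\,n_in_l\,f_2(y)$ with $|f_1|,|f_2|\le2$. It follows that $\|\eta_R^{-1/2}Tg\|_{\ell^2}\lesssim\varepsilon_R(g)$. The Cauchy--Schwarz inequality gives $(1)$.

$(2)$: The operator $K\eta_M-\eta_MK$ has kernel
\[
\kappa(n)\big(\eta_M(y)-\eta_M(x)\big)=\eta_M(x)\,\kappa(n)\,\frac{2n\cdot x-|n|^2}{M^2+|y|^2}.
\]
Since $|x|\,\eta_R(x)^{1/2}\le R$, this gives $\|\eta_R^{1/2}(K\eta_M-\eta_MK)u\|_{\ell^2}\lesssim R\,\varepsilon_M(u)$. Finally, $\|\eta_R^{1/2}\eta_MKu\|_{\ell^2}\le\|Ku\|_{\ell^2}=\|u\|$.
\end{proof}

\subsection{Splitting Along a Separator}

The localized energy gives the required splitting up to a solution of $p*w=0$.

\begin{lemma}
\label{lem:split}
Let $A,B$ be nonadjacent and let $u\in H(AB)$. There are $h,h'\in H$ and $w\in\ell^q$ such that
\[
u1_A=h+w,\qquad u1_B=h'-w,\qquad p*w=0,\qquad\|h\|^2+\|h'\|^2\le\|u\|^2 .
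\]
\end{lemma}

\begin{proof}
By \eqref{eq:rellich}, we can choose $M=M(R)\ge R$ with $R\,\varepsilon_M(u)\to0$ as $R\to\infty$. Put $a_R=\eta_Mu1_A$ and $b_R=\eta_Mu1_B$. These functions lie in $\ell^2$. Nonadjacency and Lemma \ref{lem:local} give
\[
\limsup_{R\to\infty}\big(\E_R(a_R)+\E_R(b_R)\big)=\limsup_{R\to\infty}\E_R(\eta_Mu)\le\|u\|^2 .
\]
For finitely supported $v$, let $\Lambda_A(v)=\sum_{x\in A}u(x)(p*v)(x)$, and define $\Lambda_B$ likewise. The difference $\E_R(a_R)-\E_R(a_R-v)$ is a sum over a fixed finite set of pairs, and converges to $2\Lambda_A(v)-\|v\|^2$. Also $\varepsilon_R(a_R-v)\to0$, so $\liminf\E_R(a_R-v)\ge0$ by Lemma \ref{lem:local}. The same applies to $b_R$. Hence, for all finitely supported $v$ and $v'$,
\[
2\Lambda_A(v)-\|v\|^2+2\Lambda_B(v')-\|v'\|^2\le\|u\|^2 .
\]
Thus $\Lambda_A$ and $\Lambda_B$ are bounded, and are represented by $h,h'\in H$ with $\|h\|^2+\|h'\|^2\le\|u\|^2$. Since $\Lambda_A+\Lambda_B=\E(u,\cdot)$, we have $h+h'=u$. Taking $v=\delta_x$ gives $p*(u1_A)=p*h$. The function $w=u1_A-h$ has the stated properties.
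\end{proof}

For a bounded function $w$, let $\spec(w)$ be the support of the distribution $\hat w$. The equation $p*w=0$ gives $\spec(w)\subseteq Z$. In dimension four $Z$ may contain curved arcs, and these support nonzero solutions which decay at infinity. Such solutions are excluded by the quadratic relation $(u1_A)(u1_B)=0$, through the following lemma.

\begin{lemma}
\label{lem:harmonic}
Let $d=4$. If $h,h'\in H$ and $w\in\ell^q$ satisfy $\spec(w)\subseteq Z$ and $(h+w)(h'-w)=0$, then $w=0$.
\end{lemma}

\begin{proof}
This is proved in the appendix.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:markov}}]
Let $A,B$ be nonadjacent, and apply Lemma \ref{lem:split} to $u\in H(AB)$. If $d=4$, then $w=0$ by Lemma \ref{lem:harmonic}. If $Z$ is finite, then $w$ is an exponential polynomial which tends to zero at infinity, and again $w=0$. Hence $u1_A$ and $u1_B$ belong to $H$, so $H(AB)=H(A)+H(B)$. Moreover $\|h\|^2+\|h'\|^2\le\|h+h'\|^2$ for all $h\in H(A)$ and $h'\in H(B)$. Applying this also with $-h'$ in place of $h'$ gives $\E(h,h')=0$.
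\end{proof}

\section{Conclusions}

This paper determined how far Gaussian duality extends to stationary lattice fields of finite range. Inversion of the spectral density dualizes the conditional independence structure of every real-valued field exactly when $d\le3$, and of every multivariate field exactly when $d\le2$. In these dimensions, the intersection rule and the global Markov property follow by transport from the bidirected side. For real-valued fields, the global Markov property was shown to hold also when $d=4$, where duality fails. We have not decided whether it holds for all real-valued fields when $d\ge5$. The estimate \eqref{eq:rellich} is then no longer a consequence of finite variance, and Theorem \ref{thm:markov} gives only a sufficient condition.

\appendix
\section{Additional Proofs}

Let $P\ge0$ be analytic, with a zero at which its Hessian has rank $j$. The Morse lemma with parameters gives analytic local coordinates $(y,z)\in\R^j\times\R^{d-j}$ in which
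\begin{equation}
\label{eq:morse}
P=|y|^2+g(z),\qquad 0\le g(z)\lesssim|z|^4 .
\end{equation}
The cubic terms of $g$ vanish because $g$ is nonnegative and has no quadratic terms.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:zeros3}}]
The set $\{|y|<r^2,\ |z|<r\}$ has volume of order $r^{3+j}$, and $P\lesssim r^4$ on it. The integral of $1/P$ over this set must tend to zero with $r$, so $j\ge2$. If $j=3$, the claimed bound holds with $m=1$. If $j=2$, then $g$ is not identically zero, because $|y|^{-2}$ is not locally integrable on $\R^2$. Being analytic and nonnegative, $g$ is comparable to $z^{2m}$ for some $m$. In both cases the zero is isolated, so $Z$ is finite.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:zeros4}}]
The sets $Z$ and $\Omega$ are real algebraic subsets of $\T^4\subset\R^8$. Fix a coordinate $\theta_i$. By Fubini's theorem, Lemma \ref{lem:zeros3} applies on almost every slice $\{\theta_i=\text{const}\}$. Such a slice meets $Z$ in a finite set and does not meet $\Omega$.

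Each coordinate projection of $\Omega$ is thus a semialgebraic null subset of the circle, and so is finite. This proves $(2)$. If $Z$ contained a smooth surface, then for some $i$ an interval of slices would meet it in curves. Hence $\dim Z\le1$. A compact semialgebraic set of dimension at most one has finitely many components, each of finite length, which gives $(1)$.

For $(3)$ we use resolution of singularities \citep{Hironaka1964}. There is an analytic map from a compact manifold onto $\T^4$, one-to-one outside sets of measure zero, such that the pullback of $P$ and the Jacobian are locally monomials times nonvanishing functions. Integrability of $P^{-s}$ is then equivalent to finitely many strict linear inequalities in $s$. These hold at $s=1$, and hence for some $s>1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:harmonic}}]
We show that every power of $w$ has its spectrum in finitely many translates of $Z$. We use the standard inclusion $\spec(gg')\subseteq\spec(g)+\spec(g')$ for bounded functions. Constants in this proof may depend on the power and on the functions involved.

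\subsubsection*{Claim \ref{lem:harmonic}.1}
Let $\hat f=\chi\hat u$, where $u\in H$ and $\chi$ is smooth with support $W$ disjoint from $\Omega$. Then, for every $g\in\ell^q$,
\begin{equation}
\label{eq:small}
\sum_{|x|\le R}|f(x)g(x)|^2\lesssim R^{2-1/q}.
\end{equation}

To prove the claim, note that by \eqref{eq:morse} there are local coordinates with $P\ge y_1^2+y_2^2$ near each zero in $W$. For $0<\gamma<1$ and any ball $U$ of radius $r$, it follows that $\int_{U\cap W}P^{\gamma-1}\lesssim r^2$. Interpolating with $\int P^{-s}<\infty$ by H\"older's inequality, we get
\[
\int_{U\cap W}P^{-1}\lesssim r^{2\vartheta},\qquad\vartheta=\frac{s-1}{s-1+\gamma}.
\]
For small $\gamma$, this gives $\sup\A_r(1_W/P)\lesssim r^{-2-1/q}$.

Take $r=1/R$. The operator $\A_r$ multiplies the Fourier coefficients with $|x|\le R$ by numbers at least $\cos1$. Also $|\A_r\hat f|^2\le\A_r(1_W/P)\,\A_r(P|\hat f|^2)$ by the Cauchy--Schwarz inequality. Hence
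\[
\sum_{|x|\le R}|f(x)|^2\lesssim\|\A_r\hat f\|_{L^2}^2\lesssim R^{2+1/q}.
\]
The points where $|g|\le R^{-1/q}$ therefore contribute $O(R^{2-1/q})$ to \eqref{eq:small}. There are only $O(R)$ other points, and $fg$ is bounded. This proves the claim.

\subsubsection*{Claim \ref{lem:harmonic}.2}
Let $Z_1=Z$ and $Z_{j+1}=Z_j+\Omega$. Then $\spec(w^j)\subseteq Z_j$ for all $j\ge1$.

This holds for $j=1$. Let $j\ge2$, and assume it for $j-1$. Then $\spec(w^j)\subseteq Z+Z_{j-1}$. By Lemma \ref{lem:zeros4}, this set is covered by $O(r^{-2})$ balls of radius $r$. Its closed $r$-neighborhood $E_r$ therefore has measure $O(r^2)$.

The hypothesis reads $w^2=hh'+w(h'-h)$. Applying it repeatedly, we write $w^j$ as a linear combination of products of $j$ factors from $\{h,h',w\}$, each containing $w$ at most once. Fix $\rho>0$. With a smooth cutoff on the torus, split each of $h$ and $h'$ into a part with spectrum within distance $\rho$ of $\Omega$ and a part of the form considered in Claim \ref{lem:harmonic}.1. All of these parts lie in $\ell^q$. Expanding the products and using $\Omega\subseteq Z$, we find
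\[
w^j=g_1+g_2,
\]
where $\spec(g_1)$ lies within distance $j\rho$ of $Z_j$, and $\sum_{|x|\le R}|g_2(x)|^2\lesssim R^{2-1/q}$. If $\Omega$ is empty, then $g_1=0$.

We finish with the argument of \citet{Agmon1976} for distributions supported on thin sets. Let $\varphi_r$ be a standard smooth mollifier supported in the ball of radius $r$. Its Fourier coefficients are $O((1+r|x|)^{-2})$, so summation over dyadic shells gives $\|\varphi_r*\hat g_2\|_{L^2}^2\lesssim r^{-2+1/q}$. Let $\psi$ be smooth, with support disjoint from the closed $j\rho$-neighborhood of $Z_j$. For small $r$, the function $\varphi_r*\widehat{w^j}$ agrees with $\varphi_r*\hat g_2$ on the support of $\psi$, and it vanishes outside $E_r$. Thus
\[
\left|\int(\varphi_r*\widehat{w^j})\,\psi\,d\theta\right|\lesssim|E_r|^{1/2}\,\|\varphi_r*\hat g_2\|_{L^2}\lesssim r^{1/(2q)}\longrightarrow0 .
\]
So $\widehat{w^j}$ annihilates $\psi$. Since $\rho$ was arbitrary, the claim follows.

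Finally, take $j\ge q/2$. Then $w^j\in\ell^2$, and its transform is supported on the null set $Z_j$. Hence $w^j=0$, and $w=0$.
\end{proof}

\end{document}
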